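\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}

\title{The Adaptivity Gap of Influence Maximization\\ under Full-adoption Feedback Is at Most Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Influence maximization} asks for $k$ seed nodes of a network from which a random cascade reaches as many nodes as possible in expectation. An \emph{adaptive} policy with \emph{full-adoption feedback} sees the whole cascade of each seed before it picks the next one. The \emph{adaptivity gap} is the largest factor by which such a policy can beat the best fixed seed set.

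For the independent cascade model on graphs with $n$ nodes, D'Angelo, Poddar and Vinci bounded the gap by $\lceil n^{1/3}\rceil$. De Azevedo and Hennebelle recently lowered this to $O(\log n/\log\log n)$ and proved a lower bound of $(3+\sqrt5)/2\approx 2.618$. We prove that the gap is at most $4$, for every directed graph and every budget. The bound holds node by node: sampling seeds according to the marginals of a policy reaches each node with at least a quarter of the probability with which the policy reaches it. It therefore extends to weighted nodes and to matroid constraints. The main tool is an inequality for the entropy that is lost when the edges leaving a failed cascade are resampled.
\end{abstract}

\section{Introduction}

Influence Maximization (IM) was formulated by Kempe, Kleinberg and Tardos~\cite{KKT}. In their Independent Cascade (IC) model, each edge of a directed graph transmits influence independently with a given probability. The goal is to choose $k$ \emph{seeds} that maximize the \emph{spread}, the expected number of nodes reached. The spread is monotone and submodular, so the greedy algorithm comes within a factor $1-1/e$ of the best seed set.

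Golovin and Krause~\cite{GK} considered policies that choose seeds one at a time. Under \emph{full-adoption} feedback, a policy learns everything that its earlier seeds have reached. Under \emph{myopic} feedback, it learns only which of their neighbors they activated. Waiting for feedback is costly, so one wants to know how much it can be worth. This is measured by the \emph{adaptivity gap}, the worst ratio between the optimal adaptive and non-adaptive spreads.

For full-adoption feedback, Chen and Peng~\cite{CP} proved constant bounds on arborescences and on one-directional bipartite graphs. D'Angelo, Poddar and Vinci~\cite{DPV} gave the first sublinear bound for all graphs, $\lceil n^{1/3}\rceil$, and asked whether it could be lowered or whether the gap is unbounded. The best bounds to date are due to de Azevedo and Hennebelle~\cite{AH}: the gap is $O(\log n/\log\log n)$, and its supremum over all graphs is at least $(3+\sqrt5)/2$.

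We show that the gap is at most $4$ on every graph (Theorem~\ref{thm:main}). Its worst-case value thus lies between $2.618$ and $4$; we do not determine it exactly. It follows that the non-adaptive greedy algorithm achieves a fraction $\frac14(1-\frac1e)$ of the \emph{adaptive} optimum. The factor $4$ also holds with node weights and under matroid constraints (Theorem~\ref{thm:other}).

The proof fixes a target node and follows the probability $b(h)$ that it is reached when seeds are sampled at $h$ times the marginals of the policy. We run one such sample, delete its cascade, and apply induction to what the policy does in the remaining graph. The policy has different marginals there. To compare them with the original ones, we resample the edges that leave the deleted cascade. The cost of this comparison is an entropy term, which we bound by exploring the graph backwards from the target. The result is a differential inequality for $b$, and an explicit barrier function then gives the factor $4$.

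\subsection*{Related Work}

\paragraph{Influence Maximization.}
Under full-adoption feedback the IC objective is adaptive submodular, and adaptive greedy is a $(1-1/e)$-approximation of the best policy~\cite{GK}. We work throughout with the set of nodes that reach a given target. This is the object sampled by the fast algorithm of Borgs et al.~\cite{BBCL}.

\paragraph{Adaptivity Gaps.}
For monotone submodular objectives of independent items, the gap is $e/(e-1)$ under a matroid constraint~\cite{AN} and $2$ under prefix-closed constraints~\cite{BSZ}. These results do not apply here, because different cascades share edges. For myopic feedback, Peng and Chen~\cite{PC} proved a bound of $4$, later improved to $2e/(e-1)$~\cite{DPV2}. For full-adoption feedback, \cite{AH} also gives the bounds $5\sqrt k$ for undirected graphs with symmetric probabilities and $2$ for bi-directed forests. Theorem~\ref{thm:main} improves the first of these.

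The work closest to ours is~\cite{AH}. Its bound for directed graphs repeatedly seeds a batch and passes to the remaining graph, a step that our induction also takes. It also compares a policy, target by target, with independent sampling from its marginals. Poisson sampling from the marginals was used earlier in~\cite{AN,CP}.

\paragraph{Percolation Inequalities.}
The only external result needed for Theorem~\ref{thm:main} is a correlation inequality of van den Berg, H\"aggstr\"om and Kahn~\cite{BHK}. Resampling the coordinates read by an exploration is a standard device in the study of decision trees~\cite{OSSS}. Comparing two martingales through a potential function follows the method of Burkholder~\cite{Bur}.

\subsection*{Organization of the Paper}
Section~\ref{sec:prel} fixes the model. Section~\ref{sec:gen} proves the bound for general graphs, and Section~\ref{sec:other} extends it to other constraints. Section~\ref{sec:future} lists open problems. Two elementary inequalities are verified in the appendix.

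\section{Preliminaries}\label{sec:prel}

For $y\in\mathbb{R}^V$ and $W\subseteq V$, we write $y(W):=\sum_{u\in W}y_u$.

\paragraph{Independent Cascade Model.}
An \emph{influence graph} $G=(V,E,(p_e)_{e\in E})$ is a finite directed graph with probabilities $p_e\in[0,1]$. Parallel edges are allowed. An edge $(u,w)$ has \emph{tail} $u$ and \emph{head} $w$. Each edge $e$ is \emph{live} with probability $p_e$, independently of the others, and \emph{dead} otherwise. The live edges form the \emph{live-edge graph} $L$. We write $R(S,L)$ for the set of nodes reachable from $S$ in $L$, including $S$ itself. The spread of $S$ is $\sigma(S):=\E|R(S,L)|$. Deleting a node set $W$ from $G$ gives the influence graph $G-W$.

\paragraph{Non-adaptive Influence Maximization.}
Let $OPT_N(G,k):=\max_{|S|\le k}\sigma(S)$. For $y\in\mathbb{R}_{\ge0}^V$, a \emph{$y$-sample} is a random set that contains each node $u$ with probability $1-e^{-y_u}$, independently of the other nodes and of $L$.

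\paragraph{Adaptive Influence Maximization.}
A \emph{policy} $\pi$ seeds distinct nodes one after another until it decides to stop. Each decision may depend on private randomness and on the state of every edge whose tail has been reached so far. These states determine $R(\{u\},L)$ for each earlier seed $u$. Our upper bounds therefore also cover policies that see only those sets, as in~\cite{DPV}. The \emph{marginals} of $\pi$ are the numbers $x_u:=\Prob[\pi\text{ seeds }u]$. Let $OPT_A(G,k)$ be the largest expected number of nodes reached by a policy with at most $k$ seeds.

\paragraph{Adaptivity Gap.}
For a class $\mathcal G$ of influence graphs, let
\[
AG(\mathcal G):=\sup_{G\in\mathcal G,\ k\ge1}\frac{OPT_A(G,k)}{OPT_N(G,k)}.
\]

\paragraph{Conditional Association.}
Theorem 3.2 of~\cite{BHK} concerns independent percolation on a directed graph. It states that, given that a root does not reach a set $T$, any two increasing functions of the open cluster of the root are positively correlated. Adding a root with an edge of probability $1-e^{-y_u}$ to each node $u$, and changing signs, gives the following form.

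\begin{fact}[\cite{BHK}]\label{fact:bhk}
Let $S$ be a $y$-sample in an influence graph, let $K=R(S,L)$, and let $T\subseteq V$. If $f,g:2^V\to\mathbb R$ are non-increasing, then
\[
\E[f(K)g(K)\mid K\cap T=\emptyset]\ \ge\ \E[f(K)\mid K\cap T=\emptyset]\cdot\E[g(K)\mid K\cap T=\emptyset].
\]
\end{fact}

\section{Adaptivity Gap for General Influence Graphs}\label{sec:gen}

\begin{theorem}\label{thm:main}
If $\mathcal G$ is the class of all influence graphs, then $AG(\mathcal G)\le4$.
\end{theorem}

Fix a target $v\in V$. Let $C=C(L)$ be the set of nodes that reach $v$ in $L$. A $y$-sample reaches $v$ with probability
\[
b_G(y):=1-\E\big[e^{-y(C)}\big].
\]
For $h\ge0$, define
\[
c(h):=\frac{h}{(1+\lambda h^{2/3})^{3/2}},\qquad \lambda:=16^{1/3}-1 .
\]
Then $c(1)=1/4$. Moreover, $c(h)/h\to1$ as $h\to0$, and $c(h)\to\lambda^{-3/2}<1$ as $h\to\infty$. We derive Theorem~\ref{thm:main} from the following statement about a single target.

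\begin{proposition}\label{prop:node}
If a policy with marginals $x$ reaches $v$ with probability $a$, then $b_G(hx)\ge c(h)\,a$ for every $h>0$.
\end{proposition}

Fix such a policy $\pi$. The first lemma handles very small and very large $h$.

\begin{lemma}\label{lem:ends}
We have $a\le\E[x(C)]$ and $a\le\Prob[x(C)>0]$.
\end{lemma}
\begin{proof}
Suppose that $\pi$ has reached a set $W\not\ni v$ and now seeds $u$. No live edge leaves $W$, and no edge with tail outside $W$ has been observed. So $u$ reaches $v$ only along a live path in $G-W$, which has conditional probability at most $\Prob[u\in C]$. Summing over all steps gives $a\le\sum_u x_u\Prob[u\in C]=\E[x(C)]$. For the second claim, $\pi$ reaches $v$ only if it seeds a node of $C$, and almost surely all its seeds have positive marginals.
\end{proof}

\subsection{Deleting a Cascade}

Let $y\in\mathbb R_{\ge0}^V$ and let $S$ be a $y$-sample. The policy $\pi$ runs on $L$ and does not see $S$. Put
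\[
K:=R(S,L),\qquad F:=\{v\notin K\},
\]
so that $\Prob[F]=1-b_G(y)$. Let $\K$ record $S$ and the states of all edges with tail in $K$. Given $\K$, the other edges are independent and have their original probabilities. Define
\[
x^\K_u:=\Prob[\pi\text{ seeds }u\mid\K],\qquad a^\K:=\Prob[\pi\text{ reaches }v\mid\K].
\]
Then
\begin{equation}\label{eq:means}
\E[x^\K]=x,\qquad \E[\one_F\,a^\K]\ge a-b_G(y).
\end{equation}

\begin{lemma}\label{lem:residual}
For each value of $\K$ for which $F$ holds, some policy on $G-K$ has marginals $(x^\K_u)_{u\notin K}$ and reaches $v$ with probability $a^\K$.
\end{lemma}
\begin{proof}
The new policy samples privately the edges from $V\setminus K$ to $K$. It then simulates $\pi$, and really seeds only those seeds of $\pi$ that lie outside $K$. No live edge leaves $K$. Hence the nodes outside $K$ reached in the simulation are exactly those reached in $G-K$. Every edge state that $\pi$ needs is thus observed in $G-K$, sampled privately, or recorded in $\K$. The simulation has the law of $\pi$ given $\K$.
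\end{proof}

Let $L'$ be obtained from $L$ by resampling every edge with tail in $K$, and let $C':=C(L')$. Then $L'$ has the law of $L$ and is independent of $\K$. On $F$ the sets $C$ and $K$ are disjoint, so $C\subseteq C'$.

We reveal $C$ by a \emph{backward exploration}. Its \emph{state} is a pair $(T,D)$, where $T$ is a set of nodes known to reach $v$ and $D$ is the set of edges found dead. It starts at $(\{v\},\emptyset)$. While some edge $e\notin D$ has its head in $T$ and its tail $w$ outside $T$, it examines the first such edge in a fixed order. It moves to $(T\cup\{w\},D)$ if $e$ is live in $L$, and to $(T,D\cup\{e\})$ otherwise. At the end, $T=C$ and every edge entering $C$ is in $D$.

For a state $(T,D)$ and a set $W\subseteq V\setminus T$, let $\mu_D(W)$ be the probability that a $y$-sample reaches exactly $W$ in the graph $G$ with the edges of $D$ removed. That event requires all edges from $W$ to $T$ to be dead. So, for an edge $e\notin D$ with tail $w$ and head in $T$,
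\begin{equation}\label{eq:mu}
\mu_D(W)=(1-p_e)^{\one[w\in W]}\,\mu_{D\cup\{e\}}(W).
\end{equation}
Define
\[
g_D(W):=\prod_{e\in D:\ \mathrm{tail}(e)\in W}(1-p_e),
\qquad
z(W):=\sum_{W'\subseteq V\setminus T}\mu_D(W')\,g_D(W\cap W').
\]
By \eqref{eq:mu}, $z(W)$ is the probability that a $y$-sample fails to reach $T$ when we remove only the edges of $D$ whose tail is outside $W$. In particular, $e^{-y(V)}\le z(W)\le1$.

Let $\mathcal H$ be a history of the exploration that leads to $(T,D)$. Then $F$ is the event $K\cap T=\emptyset$, and
\begin{align}
\Prob[K=W\mid\mathcal H]&=\mu_D(W)\quad\text{for }W\subseteq V\setminus T,\label{eq:postK}\\
\E\big[e^{-y(C')}\mid\mathcal H,\K\big]&=z(K)\quad\text{on }F.\label{eq:postZ}
\end{align}
Indeed, the event $K=W$ depends only on $S$ and on the edges with tail in $W$, and each such edge is unexamined or in $D$. This gives \eqref{eq:postK}. For \eqref{eq:postZ}, note that $e^{-y(C')}$ is the probability that a fresh $y$-sample fails to reach $v$ in $L'$. On $F$, no edge with tail in $T$ is resampled, so all of $T$ reaches $v$ in $L'$. Given $\mathcal H$ and $\K$, the edges with tail outside $T$ are independent in $L'$. They have their original probabilities, except for the edges of $D$ with tail outside $K$, which are dead.

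On $F$, let $Z$ be the value of $z(K)$ at the final state. It is a function of $K$ and $C$. Finally, let
\[
\Phi(z):=z\ln z-z+1 .
\]
This function is convex and $\Phi(1)=0$. Since $\Phi(z)+tz$ is smallest at $z=e^{-t}$,
\begin{equation}\label{eq:legendre}
1-e^{-t}\le\Phi(z)+tz\qquad(t\ge0,\ z>0).
\end{equation}
The next lemma compares sampling in $G-K$ with sampling in $G$.

\begin{lemma}\label{lem:price}
If $y=hx$, then
\[
\E\big[\one_F\,b_{G-K}(hx^\K)\big]\le\E[\one_F\,\Phi(Z)]+\E\big[y(C)e^{-y(C)}\big].
\]
\end{lemma}
\begin{proof}
On $F$, the set $C$ is the set of nodes that reach $v$ in $G-K$. So the left side equals $\E[\one_F(1-e^{-hx^\K(C)})]$. By \eqref{eq:legendre}, this is at most $\E[\one_F\Phi(Z)]+h\,\E[\one_F\,x^\K(C)Z]$. The factor $\one_F\,x^\K(C)$ is determined by $\K$ and the final history. Using \eqref{eq:postZ}, then $C\subseteq C'$, and then the independence of $\K$ and $L'$, we get
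\[
\E[\one_F\,x^\K(C)Z]=\E\big[\one_F\,x^\K(C)e^{-y(C')}\big]\le\E\big[x^\K(C')e^{-y(C')}\big]=\E\big[x(C)e^{-y(C)}\big].\qedhere
\]
\end{proof}

\subsection{The Entropy Inequality}

The following lemma is the core of the proof. It does not involve the policy.

\begin{lemma}\label{lem:entropy}
For every influence graph $G$, target $v$ and $y\in\mathbb R^V_{\ge0}$,
\[
\E[\one_F\,\Phi(Z)]\le\tfrac45\,b_G(y)-\tfrac15\,b_G(2y)-\tfrac3{20}\,b_G\big(\tfrac83y\big).
\]
\end{lemma}

Each step of the exploration reduces to an elementary inequality, proved in Appendix~\ref{app:step}.

\begin{lemma}\label{lem:step}
Let $0<\beta<1$ and $q=1-\beta$. Suppose that $0<n_0\le q^2$, $\ 0\le n_1\le\frac\beta q n_0$ and $0\le n_2\le\frac\beta q n_1$. With $m=n_0+2n_1+n_2$,
\[
M(n_0,n_1,n_2):=\tfrac25(n_0\ln q+\beta m)-\tfrac3{20}\,m\,\Phi\Big(\frac{n_0}m\Big)+\tfrac15\beta^2-\frac{n_1\Phi(q)}\beta\ \ge\ 0 .
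\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Both sides are continuous in the edge probabilities, so we may assume that all $p_e<1$. Replace each edge $e$ by $N$ parallel edges of probability $1-(1-p_e)^{1/N}=O(1/N)$. This changes neither the law of $(K,C)$ nor $Z$ as a function of $(K,C)$. So both sides are unchanged. All implied constants below are independent of $N$.

To a state $(T,D)$ we attach three numbers, where the sums run over $W\subseteq V\setminus T$:
\[
s:=\sum_W\mu_D(W),\qquad r:=\sum_W\mu_D(W)\,z(W),\qquad J:=\sum_W\mu_D(W)\,\Phi(z(W)).
\]
Both $s$ and $r$ lie in $[e^{-2y(V)},1]$. By \eqref{eq:postK}, the expected final value of $J$ is $\E[\one_F\Phi(Z)]$. We compare $J$ with the potential
\[
H(s,r):=\tfrac25\,r\ln s-\tfrac3{20}\,\Phi(r)+\tfrac15\,s^2 .
\]
We claim that, from any state, one step of the exploration satisfies
\begin{equation}\label{eq:drift}
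\E[\Delta J]\le\E[\Delta H]+O(N^{-2}).
\end{equation}

\emph{The effect of one step.} Let $e$ be the examined edge, $w$ its tail and $p=p_e$. Write $\mu=\mu_{D\cup\{e\}}$ and $g=g_D$, and define
\begin{align*}
s_0&:=\sum_{W}\mu(W),& z_0(W)&:=\sum_{W'}\mu(W')g(W\cap W'),\\
s_1&:=\sum_{W\not\ni w}\mu(W),& z_1(W)&:=\sum_{W'\not\ni w}\mu(W')g(W\cap W').
\end{align*}
Give each pair $(W,W')$ the weight $\mu(W)\mu(W')g(W\cap W')$. Let $n_0$, $n_1$ and $n_2$ be the total weights of the pairs in which $w$ lies in neither set, in $W'$ only, and in both sets. The weight is symmetric, so the pairs with $w$ in $W$ only also have total weight $n_1$. Let $m:=n_0+2n_1+n_2$.

By \eqref{eq:mu}, before the step we have $z=(1-p)z_0+pz_1$ and
\[
s=(1-p)s_0+ps_1,\qquad r=n_0+2(1-p)n_1+(1-p)^2n_2 .
\]
The two outcomes are as follows.
\begin{itemize}
\item If $e$ is dead, each $W$ has weight $\mu(W)$. The value $z(W)$ becomes $z_0(W)$ if $w\notin W$, and is unchanged if $w\in W$. The pair $(s,r)$ becomes $(s_0,\,m-pn_2)$.
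\item If $e$ is live, only the sets $W\not\ni w$ remain, with weight $\mu(W)$. The value $z(W)$ becomes $z_1(W)$, and $(s,r)$ becomes $(s_1,n_0)$.
\end{itemize}
Thus $(s,r)$ is a martingale. The sets containing $w$ contribute nothing to $\E[\Delta J]$, and
\begin{equation}\label{eq:dJ}
\E[\Delta J]=\sum_{W\not\ni w}\mu(W)\Big[(1-p)\Phi(z_0(W))+p\,\Phi(z_1(W))-\Phi(z(W))\Big].
\end{equation}

\emph{The correlation inequality.} Let $q:=s_1/s_0>0$ and $\beta:=1-q$. If $\beta=0$, the step changes none of $s,r,J$, so assume $\beta>0$. For fixed $W$, both $g(W\cap W')$ and $\one[w\notin W']$ are non-increasing in $W'$. Apply Fact~\ref{fact:bhk} to $G$ with the edges of $D\cup\{e\}$ removed. It gives
\begin{equation}\label{eq:ratio}
q\,z_0(W)\le z_1(W)\le z_0(W)\qquad\text{for every }W.
\end{equation}
Hence $z_0-z_1\le\frac\beta qz_1$. Multiply this by $\mu(W)$ and sum, first over $W\not\ni w$ and then over $W\ni w$. Together with $g\le1$, this yields
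\begin{equation}\label{eq:n}
n_1\le\tfrac\beta q\,n_0,\qquad n_2\le\tfrac\beta q\,n_1,\qquad n_0\le s_1^2=q^2s_0^2 .
\end{equation}

\emph{Proof of \eqref{eq:drift}.} For a smooth function $f$ on a compact convex set,
\[
(1-p)f(\xi_0)+pf(\xi_1)-f\big((1-p)\xi_0+p\xi_1\big)
=p\big[f(\xi_1)-f(\xi_0)-\nabla f(\xi_0)\cdot(\xi_1-\xi_0)\big]+O(p^2).
\]
For $f=\Phi$ the bracket equals $\xi_0\Phi(\xi_1/\xi_0)$. By convexity, $\Phi(t)\le(1-t)\Phi(q)/\beta$ for $t\in[q,1]$. So \eqref{eq:dJ} and \eqref{eq:ratio} give
\[
\E[\Delta J]\le p\,\frac{\Phi(q)}\beta\sum_{W\not\ni w}\mu(W)\big(z_0(W)-z_1(W)\big)+O(p^2)=p\,\frac{n_1\Phi(q)}\beta+O(p^2).
\]
Now take $f=H$. Replacing $m-pn_2$ by $m$ in the bracket costs another $O(p^2)$, so
\[
\E[\Delta H]=p\Big[\tfrac25(n_0\ln q+\beta m)-\tfrac3{20}\,m\,\Phi\Big(\frac{n_0}m\Big)+\tfrac15s_0^2\beta^2\Big]+O(p^2).
\]
Therefore
\[
\E[\Delta H]-\E[\Delta J]\ \ge\ p\,s_0^2\,M\big(n_0/s_0^2,\ n_1/s_0^2,\ n_2/s_0^2\big)-O(p^2).
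\]
By \eqref{eq:n}, Lemma~\ref{lem:step} applies, and \eqref{eq:drift} follows.

\emph{The initial and final states.} There are $O(N)$ steps, so \eqref{eq:drift} gives
\begin{equation}\label{eq:sum}
\E[\one_F\Phi(Z)]\le(J-H)_{\rm initial}+\E[H_{\rm final}]+O(1/N).
\end{equation}
For the initial state, now put $\beta=b_G(y)$ and $q=1-\beta$. There $s=q$, $r=q^2$ and $J=q\Phi(q)$. If $\beta>0$, the inequality $M(q^2,q\beta,\beta^2)\ge0$ reads
\[
q\Phi(q)-\tfrac25q^2\ln q+\tfrac3{20}\Phi(q^2)\le\tfrac25\beta+\tfrac15\beta^2,
\]
and this also holds for $\beta=0$. Subtracting $q^2/5$ gives
\[
(J-H)_{\rm initial}\le\tfrac45b_G(y)-\tfrac15 .
\]
In the final state, $s=e^{-X}$ with $X=y(C)$. By \eqref{eq:legendre},
\[
H_{\rm final}=-\tfrac3{20}\big(\Phi(r)+\tfrac83Xr\big)+\tfrac15e^{-2X}\le-\tfrac3{20}\big(1-e^{-8X/3}\big)+\tfrac15e^{-2X}.
\]
Hence $\E[H_{\rm final}]\le\frac15-\frac15b_G(2y)-\frac3{20}b_G(\frac83y)$. Substitute both bounds in \eqref{eq:sum} and let $N\to\infty$.
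\end{proof}

\subsection{Completing the Proof}

The function $c$ was chosen to satisfy the following inequality, proved in Appendix~\ref{app:barrier}.

\begin{lemma}\label{lem:barrier}
For every $h>0$,
\[
\tfrac45c(h)-\tfrac15c(2h)-\tfrac3{20}c\big(\tfrac83h\big)+hc'(h)\le c(h)-c(h)^2 .
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:node}]
We use induction on $|V|$: assume the proposition for all policies on graphs with fewer nodes. We may suppose that $a>0$. Write $b(h):=b_G(hx)$.

The ratio $b(h)/(a\,c(h))$ tends to $\E[x(C)]/a$ as $h\to0$, and to $\lambda^{3/2}\,\Prob[x(C)>0]/a$ as $h\to\infty$. By Lemma~\ref{lem:ends}, both limits are at least $1$. If the proposition fails, the ratio therefore attains a minimum $\rho\in(0,1)$ at some $h\in(0,\infty)$. At this point
\begin{equation}\label{eq:touch}
b(h)=\rho a\,c(h),\qquad b'(h)=\rho a\,c'(h),\qquad\text{and}\quad b(t)\ge\rho a\,c(t)\ \text{ for all }t>0 .
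\end{equation}
Take $y=hx$. On $F$ we have
\[
b_{G-K}(hx^\K)\ge\rho\,c(h)\,a^\K .
\]
For $K\ne\emptyset$, this follows from Lemma~\ref{lem:residual} and the induction hypothesis. For $K=\emptyset$, we have $x^\K=x$ and $a^\K=a$, and it follows from \eqref{eq:touch}.

Take expectations and apply \eqref{eq:means}, Lemma~\ref{lem:price} and Lemma~\ref{lem:entropy}. Since $\E[y(C)e^{-y(C)}]=hb'(h)$, we get
\[
\rho\,c(h)\big(a-b(h)\big)\le\tfrac45b(h)-\tfrac15b(2h)-\tfrac3{20}b\big(\tfrac83h\big)+hb'(h).
\]
By \eqref{eq:touch}, the left side equals $\rho a\,(c(h)-\rho\,c(h)^2)$. By \eqref{eq:touch} and Lemma~\ref{lem:barrier}, the right side is at most $\rho a\,(c(h)-c(h)^2)$. Hence $\rho\ge1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\pi$ be an optimal policy with budget $k$, and let $x$ be its marginals. Then $x(V)\le k$. Make $k$ independent draws. Each draw returns node $u$ with probability $x_u/k$, and returns nothing with the remaining probability. Let $I$ be the set of nodes drawn. For every target $v$, Proposition~\ref{prop:node} with $h=1$ gives
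\[
\Prob[v\in R(I,L)]=1-\E\Big[\Big(1-\frac{x(C)}k\Big)^k\Big]\ge b_G(x)\ge\tfrac14\,\Prob[\pi\text{ reaches }v].
\]
Summing over $v$, we obtain $OPT_N(G,k)\ge\E[\sigma(I)]\ge\frac14OPT_A(G,k)$.
\end{proof}

\section{Adaptivity Gap for Other Constraints}\label{sec:other}

Proposition~\ref{prop:node} treats each target separately and makes no assumption on the budget. In this section the nodes carry nonnegative weights, and the spread is the expected total weight reached.

\begin{theorem}\label{thm:other}
Let $\pi$ be a policy with spread $\sigma(\pi)$.
\begin{enumerate}
\item[(i)] Suppose that $\pi$ uses at most $k>0$ seeds in expectation. Then, for every integer $\ell\ge1$, some set $I$ with $|I|\le\ell$ has $\sigma(I)\ge c(\ell/k)\,\sigma(\pi)$.
\item[(ii)] Suppose that the seed set of $\pi$ is always independent in a given matroid on $V$. Then some independent set $I$ has $\sigma(I)\ge\sigma(\pi)/4$.
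\end{enumerate}
\end{theorem}
\begin{proof}
Let $x$ be the marginals of $\pi$. For (i), make $\ell$ draws instead of $k$ in the proof of Theorem~\ref{thm:main}, and use Proposition~\ref{prop:node} with $h=\ell/k$.

For (ii), note that $x$ lies in the matroid polytope and that $\sigma$ is monotone and submodular. Let $S_x$ contain each node $u$ independently with probability $x_u$. For such $x$ and $\sigma$, pipage rounding~\cite{CCPV} gives an independent set $I$ with $\sigma(I)\ge\E[\sigma(S_x)]$. Since $x_u\ge1-e^{-x_u}$, the set $S_x$ reaches each target with probability at least $b_G(x)$. Apply Proposition~\ref{prop:node} with $h=1$ and take the weighted sum over targets.
\end{proof}

\section{Future Works}\label{sec:future}

The exact value of the gap, between $(3+\sqrt5)/2$ and $4$, remains open. We expect the lower bound of~\cite{AH} to be the truth. One visible loss in our argument is in Lemma~\ref{lem:price}. Replacing $C$ by $C'$ there gives no credit for the paths that the deleted cascade has blocked. A lower bound on this saving would improve the constant.

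It would also be interesting to know whether undirected graphs with symmetric probabilities have a smaller gap than directed graphs. Finally, our non-adaptive solution is built from marginals. Constraints that cannot be handled by rounding marginals, such as general prefix-closed ones, seem to need a different approach.

\appendix
\section{Missing Proofs of Section~\ref{sec:gen}}

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

The function $m\,\Phi(n_0/m)$ is the perspective of a convex function, so it is convex in $(n_0,m)$. Hence $M$ is concave. It extends continuously to the closure of its domain, which is the simplex with vertices
\[
(0,0,0),\qquad(q^2,0,0),\qquad(q^2,q\beta,0),\qquad(q^2,q\beta,\beta^2).
\]
It suffices to check these four points. Let
\[
\theta:=-q^2\ln q-\beta+\tfrac32\beta^2=\sum_{j\ge3}\frac{2\beta^j}{j(j-1)(j-2)} .
\]
The first coefficient of the series is $1/3$ and the coefficients sum to $1/2$. So $\beta^3/3\le\theta\le\beta^3/2$. Direct substitution gives
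\begin{align*}
M(0,0,0)&=\tfrac15\beta^2,\\
M(q^2,0,0)&=\tfrac25(\beta^3-\theta),\\
M(q^2,q\beta,\beta^2)&=\tfrac9{10}\theta,\\
M(q^2,q\beta,0)&=\tfrac9{10}\theta-\tfrac25\beta^3+\tfrac3{20}\big(\beta^2+q^2\ln(1-\beta^2)\big).
\end{align*}
The first three values are nonnegative. For the last one, note that
\[
q^2\ln(1-\beta^2)\ge-\frac{q^2\beta^2}{1-\beta^2}\ge-q\beta^2 .
\]
So that value is at least $\big(\frac3{10}-\frac25+\frac3{20}\big)\beta^3=\beta^3/20$.\qed

\subsection{Proof of Lemma~\ref{lem:barrier}}\label{app:barrier}

Let $u:=\lambda h^{2/3}/(1+\lambda h^{2/3})\in(0,1)$. For every $\alpha>0$,
\[
c(h)=\lambda^{-3/2}u^{3/2},\qquad\frac{hc'(h)}{c(h)}=1-u,\qquad
\frac{c(\alpha h)}{c(h)}=\alpha\big(1+(\alpha^{2/3}-1)u\big)^{-3/2}.
\]
We have $2^{2/3}<1.588$ and $(8/3)^{2/3}<1.924$. Also $\lambda>1.5198$, so $\lambda^{-3/2}<0.534$. After division by $c(h)$, it is therefore enough to prove
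\begin{equation}\label{eq:u}
\tfrac15+\tfrac25(1+0.588u)^{-3/2}+\tfrac25(1+0.924u)^{-3/2}\ \ge\ 1-u+0.534\,u^{3/2}.
\end{equation}
For $0\le\xi\le1$ we have $(4+5\xi)^2-(1+\xi)^3(4-\xi)^2=5\xi^3+5\xi^4-\xi^5\ge0$. Hence
\[
(1+\xi)^{-3/2}\ge\frac{4-\xi}{4+5\xi}=1-\frac{1.5\,\xi}{1+1.25\,\xi}.
\]
Apply this to both terms in \eqref{eq:u}, divide by $u$, and put $t=\sqrt u$. It remains to show that
\[
1-\frac{0.3528}{1+0.735t^2}-\frac{0.5544}{1+1.155t^2}-0.534\,t\ \ge\ 0\qquad(0\le t\le1).
\]
Clearing denominators turns the left side into
\[
P(t)=0.0928-0.534t+1.075032t^2-1.00926t^3+0.848925t^4-0.45332595t^5 .
\]
The polynomial
\begin{align*}
Q(t)&:=(t-0.4)^2\big(0.55(1-t)+t^2(0.48-0.46t)\big)\\
&\phantom{:}=0.088-0.528t+1.0668t^2-1.0076t^3+0.848t^4-0.46t^5
\end{align*}
is nonnegative on $[0,1]$. On the same interval,
\[
P(t)-Q(t)\ge0.0048-0.006t+0.008232t^2-0.00166t^3\ge0.0048-0.006\,t(1-t)>0 .
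\]
Thus $P>0$ on $[0,1]$, which proves \eqref{eq:u}.\qed

\end{document}
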